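# Ridge-type Estimators and the Second-order Minimax Risk for a Covariance Matrix of Given Sphericity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge-type estimators of a $p\times p$ covariance matrix, based on $n+1$ observations, are compared with all estimators under quadratic loss. The parameter set consists of the matrices with a given trace and a given sphericity measure $\tau>0$. For normal data we show that the minimax risk lies between $\rho(1-C/r^2)$ and $\rho$ for every $n$, $p$ and $\tau$. Here $\rho$ is the oracle ridge risk, $r=p/(1+\tau)$ is the effective rank, and $C$ is an absolute constant. When $p/n$ and $\tau$ have positive finite limits, we find the exact coefficient of $r^{-2}$. For normal data with fixed $\tau$ and a bounded fourth spectral moment, a truncated plug-in estimator comes within $O((np)^{-1})$ of the minimax risk, and this order is best possible when the scale is unknown. For non-normal data satisfying a fourth-moment condition, a plug-in estimator is asymptotically minimax whenever $n\ge3$, $r\to\infty$ and $np\tau\to\infty$.

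*Key words and phrases:* Covariance matrix, effective rank, high dimension, least favorable prior, non-normal distribution, ridge-type estimator, second-order minimaxity.

## 1 Introduction

Discriminant analysis, generalized least squares and portfolio selection all start from an estimated covariance matrix. The sample covariance matrix serves them poorly once the dimension is comparable with the sample size. The usual remedy is a ridge-type estimator, which pulls it toward a multiple of the identity. Ledoit and Wolf (2004) proved that a plug-in rule of this kind is asymptotically best among such combinations when the ratio of dimension to sample size is bounded. The choice of weight was pursued by Fisher and Sun (2011), Bodnar, Gupta and Parolya (2014), Touloumis (2015), Ikeda, Kubokawa and Srivastava (2016) and Lewis (2026).

To fix notation, let $x_1,\dots,x_N$ be i.i.d. $p$-vectors with unknown mean $\mu$ and covariance matrix $\Sigma>0$. Put $n=N-1$, $V=\sum_i(x_i-\bar x)(x_i-\bar x)^t$ and $S=V/n$. We write $|A|$ for the Frobenius norm, $\langle A,B\rangle=\mathrm{tr}[AB^t]/p$ and $\|A\|^2=|A|^2/p$. The risk of an estimator $\delta$ is $R(\Sigma,\delta)=E\|\delta-\Sigma\|^2$. Let
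$$a_j=\frac{\mathrm{tr}\,\Sigma^j}{p},\quad d=a_2-a_1^2,\quad \tau=\frac d{a_1^2},\quad r=\frac{p}{1+\tau},\quad \theta=\sqrt{\frac{\tau}{1+\tau}}.$$
Under normality, the oracle ridge rule and its risk are
$$\delta_0=wS+(1-w)a_1I,\qquad w=\frac{n\tau}{n\tau+p+1+\tau},\qquad \rho=(1-w)d. \tag{1.1}$$

Kubokawa and Srivastava (2013), hereafter KS, studied the plug-in weight $nT/(nT+p)$. Here $T=\hat a_2/\hat a_1^2-1$, with
$$\hat a_1=\frac{\mathrm{tr}\,S}{p},\qquad \hat a_2=\frac{\mathrm{tr}\,V^2-(\mathrm{tr}\,V)^2/n}{(n-1)(n+2)p}.$$
Their main result (Theorems 3.2 and 3.5) is that this weight minimizes a risk approximation with remainder $O(n^{-1})$. The competitors are ridge-type estimators whose random weights satisfy certain order conditions. Among their assumptions is

**(A)** $a_1,\dots,a_4$ and $d$ converge to positive limits.

For non-normal data with $p\ge n$, they also need $n$ to grow faster than $p^{1/2}$.

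Outside the ridge class, nonlinear shrinkage can do better at a particular $\Sigma$ (Ledoit and Péché, 2011; Ledoit and Wolf, 2012). Li, Li and Wang (2026) describe the fluctuations of the loss of fixed shrinkage rules. On the other hand, the inverse Wishart prior leads to linear rules (Haff, 1980), and the limiting nonlinear oracle is linear for an inverse Wishart population (Bun, Bouchaud and Potters, 2017). By analogy with Pinsker (1980), one therefore expects ridge rules to be minimax to first order when $p/n$ converges. The minimax bounds of Ma and Wu (2015) and Lee and Lee (2018), for classes with bounded eigenvalues, hold up to constant factors. We ask three finer questions.

(I) In the worst case, how much can an arbitrary estimator gain over $\delta_0$ at finite $n$ and $p$, without (A)?

(II) What is the exact second-order term of the minimax risk?

(III) How close does a plug-in rule come to that risk, and is the remainder $O(n^{-1})$ the true one?

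Section 2 removes the conditions on the competing weights and on the growth of $n$, and reduces the remainder to $O((np)^{-1})$ under (A). Section 3 contains the main results. Theorems 3.1 and 3.2 answer (I) and (II) for normal data, the latter when $p/n$ and $\tau$ have positive finite limits. Theorems 3.3 and 3.4 address (III) for normal and non-normal data. The longer proofs are in Section 4.

The method is to condition an inverse Wishart prior on the exact values of $a_1$ and $a_2$, and to integrate by parts on the resulting sphere. The identities obtained are constrained versions of the Stein–Haff identity and of the loop equations of random matrix theory (Johansson, 1998).

## 2 Estimated Weights and an Oracle Inequality

Throughout, $p\ge2$ and $0<\tau<p-1$. In this section $n\ge3$, and $x_i=\mu+\Sigma^{1/2}u_i$, where for some $\kappa\ge2$
$$\mathrm{Var}(u_i^tAu_i)\le\kappa\,\mathrm{tr}A^2\quad\text{for all symmetric }A. \tag{2.1}$$
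Normal data have $\kappa=2$. The non-normal model of KS, with fourth cumulant $K_4$, has $\kappa=2+\max(K_4,0)$.

Let $\hat v=\|S-\hat a_1I\|^2$, and let $A_{ij}$ be the traceless part of $(x_i-x_j)(x_i-x_j)^t/2$. Define $\hat d$ as the average of $\langle A_{ij},A_{kl}\rangle$ over distinct $i,j,k,l$. It is unbiased for $d$, and is a combination of the statistics of Himeno and Yamada (2014). Denote by $\widehat\Sigma_U$ and $\widehat\Sigma_T^+$ the estimators $\hat wS+(1-\hat w)\hat a_1I$ with the respective weights
$$\hat w_U=\min(1,\hat d_+/\hat v),\qquad \hat w_T=\frac{nT_+}{nT_++p},$$
where $\hat w_U=0$ if $\hat v=0$. The first weight is a ratio of unbiased estimators, in the spirit of Ikeda et al. (2016). The second is the KS weight with $T$ truncated at zero.

We measure the fourth spectral moment by
$$c_4=\frac{a_1^2\,\mathrm{tr}(\Sigma-a_1I)^4}{p\,a_2d^2}.$$
It always satisfies $c_4\le r$, and it is bounded under (A).

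**Theorem 2.1** *Under (2.1) with $n\ge3$, there is a constant $C_\kappa$ depending only on $\kappa$ such that*
$$R(\Sigma,\widehat\Sigma_U)\le E\Big[\min_{\alpha_1,\alpha_2}\|\alpha_1S+\alpha_2I-\Sigma\|^2\Big]+C_\kappa\,\rho\Big(\frac{1+c_4}{r^2}+\frac1{nr\theta^2}\Big).$$
*For normal data the same holds for $\widehat\Sigma_T^+$. Under (A), the last term is $O((np)^{-1})$, whatever the relation between $n$ and $p$.*

The minimum is inside the expectation, so every choice of random weights is covered.

**Remark 2.1** Some truncation of $T$ is needed. For normal data with $n>p$, the denominator $nT+p$ has a simple zero at $\hat v/\hat a_1^2=(n-2)(n-p)/n^3$. The density of $\hat v/\hat a_1^2$ is bounded below near this point, so the untruncated estimator has infinite risk.

## 3 Minimax Property of Ridge-type Estimators

### 3.1 Normal distributions

For $a>0$ and $6\le\Gamma\le\infty$, let $\Theta_\Gamma(a,\tau)$ be the set of $\Sigma>0$ with $a_1=a$, sphericity measure $\tau$, and $c_4\le\Gamma$. Thus $\Theta_\infty$ restricts only $\mathrm{tr}\,\Sigma$ and $\mathrm{tr}\,\Sigma^2$. Define
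$$M_\Gamma=M_\Gamma(a,\tau)=\inf_\delta\ \sup_{\mu,\ \Sigma\in\Theta_\Gamma(a,\tau)}R(\Sigma,\delta).$$
The infimum is over all measurable estimators, including those that use $a$ and $\tau$.

It suffices to consider functions of $V$. Indeed, on a bounded set of $\Sigma$, take $\sigma$ large and draw $\mu$ from $\mathcal N(0,\sigma^2I-\Sigma/N)$. The law of the sample given $V$ is then free of $\Sigma$, and Jensen's inequality lets us replace $\delta$ by $E[\delta\mid V]$.

**Theorem 3.1** *There are absolute constants $C$ and $r_0$ such that, for normal data with $n\ge1$, $r\ge r_0$ and $6\le\Gamma\le\infty$,*
$$1-\frac{C(w+r^{-2})}{r^2}\ \le\ \frac{M_\Gamma}{\rho}\ \le\ 1-\frac{2w}{p(r+1)}.$$
*For $\Gamma=\infty$ the condition $r\ge r_0$ can be dropped.*

For fixed $\tau$ and large $p$, it follows that $1-M_\Gamma/\rho$ has exact order $w/p^2$, uniformly in $n$. The next theorem gives the constant.

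**Theorem 3.2** *For normal data, let $p\to\infty$ with $p/n$ and $\tau$ converging to limits in $(0,\infty)$. Then, for $6\le\Gamma\le\infty$,*
$$M_\Gamma=\rho\Big(1-\frac{K(w,\theta)+o(1)}{r^2}\Big),$$
*where*
$$K(w,\theta)=2w\Big\{\Big(1+\frac{2w^2}{1+w}\Big)(1+4\theta^2w+\theta^4w^2)-\theta^2\Big\}.$$

**Example 3.1** If $n=p$ and $a=\tau=1$, then $K\to9/4$, and
$$M_\infty=\frac{p+2}{2p+2}-\frac{9}{2p^2}+o(p^{-2}).$$

We turn to estimators that use neither $a$ nor $\tau$. Put
$$\beta_\Gamma=\frac{\min(\Gamma,r)}{r^2}+\frac1{nr\theta^2}.$$

**Theorem 3.3** *Assume normality, $n\ge3$, $r\ge r_0$ and $6\le\Gamma\le\infty$.*

(i) *The maximum risks of $\widehat\Sigma_T^+$ and $\widehat\Sigma_U$ on $\Theta_\Gamma(a,\tau)$ are at most $(1+C\beta_\Gamma)M_\Gamma$. For fixed $a$, $\tau$ and $\Gamma<\infty$, this is $M_\Gamma+O((np)^{-1})$.*

(ii) *Every estimator $\delta$ satisfies*
$$\sup_{1\le a\le2}\Big\{\sup_{\mu,\ \Sigma\in\Theta_\Gamma(a,\tau)}R(\Sigma,\delta)-M_\Gamma(a,\tau)\Big\}\ge\frac1{2np+16\pi^2}.$$

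**Proof.** The expected minimum in Theorem 2.1 is at most $\rho$. After enlarging $r_0$, Theorem 3.1 gives $\rho\le(1+C/r^2)M_\Gamma\le2M_\Gamma$. This proves (i).

For (ii), we may take $\delta=\delta(V)$ with bounded risk. Let $\lambda$ be the density $2\sin^2(\pi a)$ on $[1,2]$, whose Fisher information is $4\pi^2$. Set $\delta_a(V)=\delta(aV)/a$ and
$$\bar\delta=\int\{\delta_a+(1-\mathrm{tr}\,\delta_a/p)I\}\lambda(a)\,da.$$
For $\Sigma\in\Theta_\Gamma(1,\tau)$, convexity and orthogonality give
$$R(\Sigma,\bar\delta)\le\int a^{-2}\big\{R(a\Sigma,\delta)-E_{a\Sigma}(\mathrm{tr}\,\delta/p-a)^2\big\}\lambda(a)\,da.$$
The Fisher information for $a$ is $np/(2a^2)$. By the van Trees inequality (Gill and Levit, 1995), the subtracted integral is at least $\frac14(np/2+4\pi^2)^{-1}$. Take the supremum over $\Sigma$, and use $M_\Gamma(a,\tau)=a^2M_\Gamma(1,\tau)$. □

### 3.2 Non-normal distributions

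Let $M_{\Gamma,\kappa}$ be the minimax risk over all distributions satisfying (2.1) with $\Sigma\in\Theta_\Gamma(a,\tau)$.

**Theorem 3.4** *For $n\ge3$, $r\ge r_0$ and $6\le\Gamma\le\infty$, the maximum risk of $\widehat\Sigma_U$ over this class is at most*
$$\{1+2(\kappa-2)w/r+C_\kappa\beta_\Gamma\}\,M_{\Gamma,\kappa}.$$
*For fixed $\kappa$, the factor tends to one whenever $r\to\infty$ and $np\tau\to\infty$, even if $n$ is fixed and $\Gamma=\infty$.*

**Proof.** Take $\mu=0$. Since $S=N^{-1}\sum_i x_ix_i^t-(Nn)^{-1}\sum_{i\ne j}x_ix_j^t$, every symmetric $A$ satisfies
$$\mathrm{Var}(\mathrm{tr}\,AS)=\frac{\mathrm{Var}(x_1^tAx_1)}N+\frac{2\,\mathrm{tr}[(A\Sigma)^2]}{Nn}\le\frac\kappa n\mathrm{tr}[(A\Sigma)^2]. \tag{3.1}$$
Summing the equality over an orthonormal basis gives
$$E\|S-\Sigma\|^2=\frac{pa_1^2+a_2}{n}+\frac{\mathrm{Var}|x_1|^2-2pa_2}{Np}.$$
Hence $R(\Sigma,\delta_0)\le\rho+(\kappa-2)w^2a_2/N\le\rho\{1+(\kappa-2)w/r\}$. Now apply Theorems 2.1 and 3.1, noting that $M_{\Gamma,\kappa}\ge M_\Gamma$. The last assertion follows from $\beta_\Gamma\le3/r+1/(np\tau)$. □

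## 4 Proofs

We prove Theorem 2.1 in [1], Theorem 3.1 in [2]–[4], and Theorem 3.2 in [5]–[8]. By scaling, we take $a_1=1$.

**[1] Proof of Theorem 2.1.** Constants in this step depend only on $\kappa$. Put
$$\Sigma_0=\Sigma-I,\quad \tilde d=\langle S,\Sigma_0\rangle,\quad v=\tau+\frac pn,\quad s^2=\frac{\mathrm{tr}[\Sigma^2\Sigma_0^2]}{np^2}+\frac{a_2^2}{n^2}.$$
By (3.1), $E(\tilde d-d)^2\le\kappa s^2$ and $\mathrm{Var}(\hat a_1)\le\kappa/(nr)$.

*Variance of $\hat d$.* The difference $\hat d-d-2(\tilde d-d)$ is the average of $\langle A_{ij}-\Sigma_0,A_{kl}-\Sigma_0\rangle$. Two such terms are uncorrelated unless they share at least two indices. This happens for a proportion $O(n^{-2})$ of the pairs.

Each term has second moment at most $E\langle A_{12},A_{34}\rangle^2$. With $y=(x_1-x_2)/\sqrt2$ and $z=(x_3-x_4)/\sqrt2$,
$$\langle A_{12},A_{34}\rangle=(y^tz)^2/p-|y|^2|z|^2/p^2.$$
The case $N=2$ of (3.1) gives $E(y^tAy)^2\le(\kappa+1)(\mathrm{tr}\,A\Sigma)^2$ for $A\ge0$. So both terms on the right have second moment at most $Ca_2^2$, and $E(\hat d-d)^2\le Cs^2$.

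*The weights.* We claim that
$$E(\hat w\hat v-d)^2\le Cs^2. \tag{4.1}$$
For $\hat w_U$, the inequality $\hat v\ge2\tilde d-d$ yields $|\hat w_U\hat v-d|\le|\hat d-d|+2|\tilde d-d|$, which suffices.

For $\hat w_T$, the identity $\hat v=\hat a_1^2(T+p/n)+(n-2)\hat a_2/n^2$ yields
$$|\hat w_T\hat v-d|\le|\hat a_2-\hat a_1^2-d|+\hat a_2/n.$$
Under normality, completeness gives $\hat a_2=E[(y^tz)^2/p\mid V]$ and $E[\hat d\mid V]=\hat a_2-\hat a_1^2+2\hat a_2/(np)$. Jensen's inequality then gives (4.1).

*Lower tail of $\hat v$.* The sum defining $\hat d$ equals
$$\Big\|\sum_{i,j}A_{ij}\Big\|^2-4\sum_i\Big\|\sum_jA_{ij}\Big\|^2+2\sum_{i,j}\|A_{ij}\|^2.$$
Expanding it, with $m_4=\sum_i|x_i-\bar x|^4$, we obtain
$$Nn(n-1)(n-2)p\,\hat d=\Big(n(n-1)-\frac2p\Big)n^2p\,\hat v-\Big(1-\frac1p\Big)\Big\{Nn\,m_4-\Big(1+\frac2p\Big)(\mathrm{tr}V)^2\Big\}.$$
Since $Nm_4\ge(\mathrm{tr}V)^2$, this implies $\hat d\le\frac94\hat v-p\hat a_1^2/(2n)$. Hence $\hat v\ge v/576$ whenever $\hat a_1\ge1/8$ and $|\hat d-d|\le v/256$.

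The statistic $\hat a_1$ is an average of terms $(a'+a'')/2$, where $a'$ and $a''$ are its values on disjoint subsamples of size $\lfloor N/2\rfloor$. By the Jensen and Chebyshev inequalities,
$$P(\hat a_1<1/8)\le8E(1/4-\hat a_1)_+\le2P(a'<1/2)^2\le C(nr)^{-2}.$$
As $v\le2p$, we have $(nr)^{-2}\le4s^2/v^2$. Therefore $P(\hat v<v/576)\le Cs^2/v^2$.

*Conclusion.* The loss exceeds the minimum in the theorem by
$$(\hat a_1-1)^2+(\hat w\hat v-\tilde d)^2/\hat v,$$
where the second term is zero if $\hat v=0$. That term is always at most $2\hat v+2d$. Splitting at $\hat v=v/576$ bounds the expected excess by $C\{(nr)^{-1}+s^2/v\}$. The theorem follows from $\rho\ge p\tau/(nv)$ and $\mathrm{tr}[\Sigma^2\Sigma_0^2]\le2p\tau\{1+c_4\tau(1+\tau)\}$. □

**[2] The prior and an integration-by-parts identity.** From now on the data are normal. Put $\varepsilon=1-\theta^2$ and $\nu=n\theta^2+r+1$, so that $w=n\theta^2/\nu$. Define
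$$Z=\frac\varepsilon\theta(\Sigma-I),\quad H=\varepsilon\Sigma=\varepsilon I+\theta Z,\quad Y=\frac\varepsilon\theta(\delta_0-I),\quad \Delta=\theta\varepsilon(V-n\Sigma).$$
Then $Y=wZ+\Delta/\nu$ and $\nu(Y-Z)=\Delta-(r+1)Z$.

The set $\Theta=\Theta_\infty(1,\tau)$ is the part $H>0$ of the sphere $\{\mathrm{tr}Z=0,\ \mathrm{tr}Z^2=r\}$. On it, $\mathrm{tr}H=\mathrm{tr}H^2=r$ and $\mathrm{tr}HZ=\theta r$.

A bar will denote a posterior mean. Since $E_\Sigma|Y-Z|^2=r(r+1)/\nu$ is constant on $\Theta$, a prior $\pi$ on $\Theta$ has Bayes risk
$$\rho\Big\{1-\frac{\nu\gamma(\pi)}{r(r+1)}\Big\},\qquad\gamma(\pi)=E|Y-\bar Z|^2. \tag{4.2}$$
Let $\Pi_0$ be the prior whose density with respect to surface measure on $\Theta$ is proportional to
$$f=(\det\Sigma)^{-m/2-p-1}\exp(-m\,\mathrm{tr}\,\Sigma^{-1}/2),\qquad m=(r+1)/\theta^2.$$

All derivatives in this step are taken in the symmetric matrix $Z$, with $r$ and $\theta$ fixed. For a vector field $W$, let $\mathcal AW=\mathrm{div}(fW)/f$. Write $\mathrm{sym}A=(A+A^t)/2$. On symmetric matrices, the map $X\mapsto\mathrm{sym}(A_1XA_2)$ has trace $(\mathrm{tr}A_1\,\mathrm{tr}A_2+\mathrm{tr}A_1^tA_2)/2$.

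For constant symmetric $B$, this gives $\mathrm{div}(HBH)=(p+1)\theta\,\mathrm{tr}BH$. The derivative of $\log f$ along $HBH$ is $-(p+1)\theta\,\mathrm{tr}BH-\frac{r+1}2\mathrm{tr}BZ$. By the product rule, for any constant square matrix $B$,
$$2\mathcal A\{H\,\mathrm{sym}(BZ^j)H\}=\mathrm{tr}\,B\{J_j-(r+1)Z^{j+1}\}, \tag{4.3}$$
where $J_0=0$ and
$$J_j=\sum_{s+t=j-1}\mathrm{tr}[HZ^t]\,HZ^s+jH^2Z^{j-1}.$$
Multiplying $f$ by the likelihood adds $\mathrm{tr}[BZ^j\Delta]$ to the right side of (4.3).

Let $F_0=I$ and $F_1=Z-2\theta I$. By (4.3),
$$\mathcal A(H^2F_0)=\mathcal A(H^2F_1)=0\quad\text{on }\Theta. \tag{4.4}$$
This is the reason for the choice of $m$. For $l=0,1$, let $\partial_l$ denote differentiation along $H^2F_l$, and set
$$G_{lk}=\mathrm{tr}[H^2F_lF_k],\quad Q_l=\sum_k(G^{-1})_{lk}H^2F_k,\quad\eta_l=\mathrm{tr}[F_l\Delta].$$
For a scalar function $\varphi$, put $\mathcal D\varphi=H(\nabla\varphi)H-\sum_lQ_l\,\partial_l\varphi$.

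The field
$$W=H\Big\{\mathrm{sym}(BZ^j)-\sum_l\mathrm{tr}[BZ^jQ_l]F_l\Big\}H$$
annihilates $\mathrm{tr}Z$ and $\mathrm{tr}Z^2$ in a neighborhood of $\Theta$. In polar coordinates, its ambient divergence is therefore its divergence on the sphere.

Apply the divergence theorem to $\varphi W$ times the posterior density. Using (4.3) and (4.4), and letting $B$ vary, we get under $\Pi_0$
$$E\big[\varphi\{Z^j\Delta-(r+1)Z^{j+1}+J_j\}\mid V\big]=E\Big[\varphi\sum_l\{\eta_lZ^jQ_l+2\partial_l(Z^jQ_l)\}-2Z^j\mathcal D\varphi\ \Big|\ V\Big]. \tag{4.5}$$
This holds for every $\varphi(Z,V)$ that is smooth in $Z$ on the whole sphere.

No boundary term arises. If $z_i$ and $h_i$ are the eigenvalues of $Z$ and $H$, then
$$\det G=\sum_{i<k}h_i^2h_k^2(z_i-z_k)^2\ge pr\,h_{\min}^4.$$
So the fields and their derivatives grow at most polynomially in $1/h_{\min}$, while $f$ decays exponentially in it. The same argument without data gives (4.5) with $\Delta=0$ and no conditioning.

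**[3] Spectral moments under $\Pi_0$.** Let
$$c_j=\mathrm{tr}Z^j/r,\qquad b_j=\mathrm{tr}HZ^j/r=\varepsilon c_j+\theta c_{j+1},\qquad g_j=\mathrm{tr}H^2Z^j/r.$$
This $c_4$ agrees with that of Section 2. Also $c_1=0$ and $c_2=b_0=g_0=1$. The trace of the data-free identity reads
$$E\Big[\varphi\Big\{\Big(1+\frac1r\Big)c_{j+1}-\sum_{s+t=j-1}b_sb_t-\frac jrg_{j-1}\Big\}\Big]=\frac2{r^2}E\big[\mathrm{tr}(Z^j\mathcal D\varphi)-\varphi e_j\big], \tag{4.6}$$
where $e_j=\sum_l\partial_l\,\mathrm{tr}[Z^jQ_l]$.

Although $G$ may be nearly singular, we have
$$|e_j|\le C_j\Lambda^{j+1},\qquad\Lambda=1+\max_i|z_i|. \tag{4.7}$$
To see this, note that $\mathrm{tr}[Z^jQ_0]$ and $\mathrm{tr}[Z^jQ_1]$ are the intercept and slope in the regression of $z_i^j$ on $z_i-2\theta$ with weights $h_i^2$. The slope is the average of the polynomials $(z_i^j-z_k^j)/(z_i-z_k)$ with weights $h_i^2h_k^2(z_i-z_k)^2$.

Since $\partial_lz_i=h_i^2(z_i-2\theta)^l$, all nonzero weights have logarithmic derivatives at most $C\Lambda^{l+1}$ in absolute value. So the slope is bounded by $C_j\Lambda^{j-1}$, and its $\partial_l$-derivative by $C_j\Lambda^{j+l}$. The intercept is the weighted mean of $z_i^j-\text{slope}\cdot(z_i-2\theta)$, so its $\partial_0$-derivative is bounded by $C_j\Lambda^{j+1}$. This proves (4.7).

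Let $q\ge4$ be even. Hölder's inequality for the probability weights $z_i^2/r$ gives $|c_j|\le c_q^{(j-2)/(q-2)}$ for $2\le j\le q$. For the weights $h_i/r$ and $s+t=q-2$, it gives
$$|b_sb_t|\le b_{q-2}\le2(1+c_q)^{(q-3)/(q-2)}.$$
Moreover, $g_{q-2}\le4(1+c_q)$ and $\Lambda^q\le C_q(1+rc_q)$. Taking $\varphi=1$ and $j=q-1$ in (4.6) yields
$$Ec_q\le C_q(1+Ec_q)^{(q-3)/(q-2)}+C_q(1+Ec_q)/r.$$
Thus $Ec_q\le C_q'$ once $r$ exceeds a constant depending only on $q$. Consequently, each fixed moment of $c_j$ $(j\ge1)$, $b_j$ and $g_j$ is bounded for large $r$, uniformly in $p$ and $\tau$.

Define $c_j^*$ and $b_j^*$ by $c_1^*=0$, $b_0^*=1$ and, for $j\ge1$,
$$c_{j+1}^*=\sum_{s+t=j-1}b_s^*b_t^*,\qquad b_j^*=\varepsilon c_j^*+\theta c_{j+1}^*.$$
Then $c_2^*=1$ and
$$c_3^*=2\theta,\quad c_4^*=2+3\theta^2,\quad c_5^*=10\theta+4\theta^3,\quad c_6^*=5+32\theta^2+5\theta^4. \tag{4.8}$$

Take $\varphi=c_{j+1}-c_{j+1}^*$ in (4.6). Here $\mathrm{tr}(Z^j\mathcal D\varphi)$ is $(j+1)/r$ times the residual sum of squares of the above regression, so it lies in $[0,(j+1)g_{2j}]$. Hence
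$$E\varphi^2=E\Big[\varphi\sum_{s+t=j-1}(b_sb_t-b_s^*b_t^*)\Big]+O(r^{-1}).$$
The sum involves only $c_1,\dots,c_j$. Induction and the moment bounds give
$$E(c_j-c_j^*)^2\to0\quad\text{as }r\to\infty,\text{ uniformly in }p,\tau. \tag{4.9}$$

**[4] Proof of Theorem 3.1.** The estimator $I+w(S-\hat a_1I)$ has risk
$$\rho-\frac{2w^2a_2}{np}=\rho\Big\{1-\frac{2w}{p(r+1)}\Big\},$$
which is the upper bound.

For the lower bound, note that on $\Theta$ the matrix $G/r$ is affine in $(c_3,c_4)$ with bounded coefficients. It equals $I_2$ at $(c_3^*,c_4^*)$. So there is an absolute $t_0\in(0,1)$ such that $G\ge rI_2/2$ whenever $|c_j-c_j^*|\le t_0$ for $j=3,4$.

Let $\chi_0(t)=\exp\{-1/(1-t^2)\}$ for $|t|<1$, and $\chi_0(t)=0$ otherwise. Define the prior $\Pi$ by
$$d\Pi\propto\chi\,d\Pi_0,\qquad\chi=\prod_{j=3,4}\chi_0\big((c_j-c_j^*)/t_0\big).$$
It is supported on $\Theta_6(1,\tau)$. By (4.9), $\int\chi\,d\Pi_0$ is bounded below for large $r$, so the moment bounds and (4.9) also hold under $\Pi$. The derivatives $\partial\log\chi/\partial c_j$ have bounded moments under $\Pi$, because $\chi_0|(\log\chi_0)'|^q$ is bounded for every $q$.

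For a random matrix or scalar $A$ under $\Pi$, write $A=O(t)$ if $(E|A|^q)^{1/q}\le C_qt$ for each fixed $q$ and all large $r$. Define $o(t)$ similarly. In this step the constants do not depend on $n$, $p$ or $\tau$.

If $P$ is a polynomial of fixed degree with bounded coefficients, then [3] gives $H^2P(Z)=O(r^{1/2})$ and $\mathrm{tr}[H^2P(Z)]=O(r)$. The operators $\partial_l$ preserve the form $H^2P(Z)$, and $rG^{-1}$ is bounded. Therefore
$$Z^jQ_l,\qquad\partial_l(Z^jQ_l),\qquad Z^j\mathcal D\log\chi$$
are all $O(r^{-1/2})$.

Given $\Sigma$, the $\eta_l$ are centered Gaussian quadratic forms with covariance matrix $2n\theta^2G$. Hence $\eta_l=O(\theta\sqrt{nr})$. Now (4.5) with $j=0$ and $\varphi=\chi$ gives, under $\Pi$,
$$\nu(Y-\bar Z)=\sum_lE[\eta_lQ_l\mid V]+O(r^{-1/2}). \tag{4.10}$$
Thus $\nu\gamma(\Pi)\le C(n\theta^2+r^{-1})/\nu\le C(w+r^{-2})$, and (4.2) gives the lower bound.

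Only finitely many moments were used, so $r_0$ is absolute. For $r<r_0$ the lower bound is trivial once $C\ge r_0^4$. □

**[5] Nearly least favorable priors.** From here on we assume the conditions of Theorem 3.2. Then $n$, $p$, $r$ and $\nu$ have the same order, and $w$ has a limit in $(0,1)$. Write $\lambda_1$ for the largest eigenvalue. We use two standard facts.

**(F1)** If $X$ is an $n\times p$ standard Gaussian matrix, then
$$P\{\|XA\|_{\rm op}>(\sqrt n+t)\|A\|_{\rm op}+|A|\}\le e^{-t^2/2}$$
(Halko, Martinsson and Tropp, 2011, Section 10). In particular, $S\le\omega\Sigma$, where $\omega$ has bounded moments and is bounded outside an event of exponentially small probability.

**(F2)** The following hold uniformly when $\lambda_1(\Sigma)$ is bounded. The mean of $\mathrm{tr}[S^i\Sigma^j]/p$ equals $a_{i+j}$, plus a fixed polynomial in the lower moments, plus $o(1)$. The covariance of any two traces $\mathrm{tr}[S^i\Sigma^j]$ equals a fixed polynomial in finitely many $a_k$, plus $o(1)$. This is the genus expansion of Wick's formula; see Redelmeier (2011).

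Call a sequence of priors on $\Theta$ *nearly least favorable* if $\gamma(\pi)=O(p^{-1})$. By [4], $\Pi$ is such a sequence. For any such sequence and any matrix statistic $U(V)$, the Cauchy–Schwarz inequality gives
$$|E\,\mathrm{tr}[U(\Sigma-\delta_0)]|\le C(E|U|^2/p)^{1/2}. \tag{4.11}$$

*Large eigenvalues.* Fix $s>1$ with $s\lim w<1$. Apply (F1) with $A=\Sigma^{1/2}(\Sigma+L_0I)^{-1/2}$, for which $\|A\|_{\rm op}\le1$ and $|A|^2\le p/L_0$. For large $L_0$, we get $S\le s(\Sigma+L_0I)$ outside an event of exponentially small probability, uniformly on $\Theta$.

Let $(\lambda,u)$ be the top eigenpair of $S$. Outside that event,
$$u^t(\Sigma-\delta_0)u\ge(1/s-w)\lambda-L_0-1\ge b\lambda\quad\text{if }\lambda>L,$$
for constants $b,L>0$ that do not depend on the prior.

Take $U=\lambda uu^t1\{\lambda>L\}$ in (4.11). The exceptional event is negligible, since all moments involved are polynomial in $p$. We obtain $E[\lambda^2;\lambda>L]=O(p^{-1})$. Given $\Sigma$, we have $\lambda\ge\lambda_1(\Sigma)/2$ with probability at least $P(\chi_n^2\ge n/2)$. Therefore
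$$E_\pi[\lambda_1(\Sigma)^2;\ \lambda_1(\Sigma)>2L]\to0. \tag{4.12}$$
Fix $L_1$ such that, when $\lambda_1(\Sigma)\le2L$, the event $\lambda_1(S)>L_1$ has exponentially small probability.

*Spectral moments.* On $\{\lambda_1(\Sigma)\le2L\}$, (F2) shows that $\langle S^j,\Sigma-\delta_0\rangle-\psi_j\to0$ in mean square, where
$$\psi_j=(1-\lim w)a_{j+1}+\text{a fixed polynomial in }a_1,\dots,a_j.$$
Inverting the triangular relations in (F2) gives a consistent estimator $\hat\psi_j(V)$ of $\psi_j$ on this set.

Use $U=\mathrm{sign}(\hat\psi_j)S^j1\{\lambda_1(S)\le L_1\}$ in (4.11), and divide by $p$. The set $\lambda_1(\Sigma)>2L$ contributes $o(1)$, because $\|U\|$ and $\rho$ are bounded. Hence $\psi_j\to0$ in probability. By induction on $j$:

> Each $a_j$ converges in probability to a constant, and this constant is the same for all nearly least favorable sequences. (4.13)

**[6] The Bayes estimator under $\Pi$.** By (4.9), $rG^{-1}=I_2+o(1)$. Since $\eta_l=O(r)$, (4.10) becomes
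$$\nu(Y-\bar Z)=r^{-1}\sum_lE[\eta_lq_l(Z)\mid V]+o(r^{1/2}),\qquad q_l(Z)=H^2F_l. \tag{4.14}$$

Let $\varphi$ be $1$ or $\eta_1/r$. We have $\nabla\eta_1=\Delta-n\theta^2F_1$. By (F1) and [3], $\mathrm{tr}\,Y^q$ and $\mathrm{tr}(\Delta/\nu)^q$ are $O(r)$ for even $q$. Hölder's inequality for traces then gives $Z^j\mathcal D\varphi=O(r^{1/2})$. Applying (4.5) to $\chi\varphi$ and dividing by $\nu$, we obtain
$$E[\varphi Z^{j+1}\mid V]=E[\varphi Z^j\mid V]\,Y+E[\varphi J_j/\nu\mid V]+O(r^{-1/2}).$$
Up to $O(r^{-1/2})$, we have $J_1/\nu=(1-w)H$ and $J_2/\nu=(1-w)H(Z+\theta I)$.

Apply this recursion for $j=0,1,2$, using $\|Y\|_{\rm op}=O(r^{1/8})$. It shows that each polynomial $P$ of degree at most three with bounded coefficients satisfies
$$E[\varphi P(Z)\mid V]=\bar\varphi\,\tilde P(Y)+o(r^{1/2}). \tag{4.15}$$
Here $P\mapsto\tilde P$ is linear, preserves degree and leading coefficient, and depends only on $(w,\theta)$, polynomially.

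On $\Theta$, $\eta_0$ is a function of $V$. So (4.14) and (4.15) give
$$\nu(Y-\bar Z)=r^{-1}\{\eta_0\tilde q_0(Y)+\bar\eta_1\tilde q_1(Y)\}+o(r^{1/2}). \tag{4.16}$$

To find $\bar\eta_1$, introduce the statistic $\zeta=\nu(\mathrm{tr}Y^2-wr)-2\theta(1+w)\eta_0$. Substituting $Y=wZ+\Delta/\nu$ gives
$$\zeta=2w\eta_1+\{\mathrm{tr}\Delta^2-n\theta^2r(r+1)\}/\nu-2\theta(1-w)\eta_0 \tag{4.17}$$
and
$$\nu\,\mathrm{tr}[(Y-2\theta wI)(Y-Z)]=\zeta-\eta_1.$$
Also $Y-2\theta wI=wF_1+\Delta/\nu$, so $\mathrm{tr}[(Y-2\theta wI)Q_l]=w1\{l=1\}+O(r^{-1})$. Taking the trace of (4.10) against $Y-2\theta wI$ therefore gives $\zeta-\bar\eta_1=w\bar\eta_1+O(1)$, that is,
$$\bar\eta_1=\zeta/(1+w)+O(1). \tag{4.18}$$

**[7] Evaluation of $\gamma(\Pi)$.** The formula for third moments of Gaussian quadratic forms gives
$$E[\eta_1\mathrm{tr}\Delta^2\mid\Sigma]=4n\theta^3(rG_{01}+\mathrm{tr}H^3F_1).$$
Recall that $E[\eta_l\eta_k\mid\Sigma]=2n\theta^2G_{lk}$ and $G/r=I_2+o(1)$. Since $E\bar\eta_1^2=E\eta_1\bar\eta_1$ and $E\eta_0\bar\eta_1=E\eta_0\eta_1$, (4.17) and (4.18) yield
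$$E\eta_0^2=2n\theta^2r,\qquad E\eta_0\bar\eta_1=o(r^2),\qquad E\bar\eta_1^2=2n\theta^2r\,\frac{2w}{1+w}+o(r^2). \tag{4.19}$$

Define the monic polynomials
$$P_0=1,\quad P_1=z,\quad P_2=z^2-2\theta z-\varepsilon,\quad P_3=(z-2\theta)P_2-z.$$
By (4.8), (4.9) and $c_0=1/\varepsilon$, the matrix $(\mathrm{tr}[P_i(Z)P_j(Z)]/r)$ equals $\mathrm{diag}(1/\varepsilon,1,1,1)+o(1)$.

On $\Theta$, the Wishart moments are $E_\Sigma S^2=(1+1/n)\Sigma^2+(p/n)\Sigma$ and
$$n^2E_\Sigma S^3=(n^2+3n+4)\Sigma^3+2(n+1)p\Sigma^2+\{(n+1)pa_2+p^2\}\Sigma.$$
So for $j\le3$, $E_\Sigma\tilde P_j(Y)$ is a polynomial in $Z$ of degree $j$. Its coefficients are bounded and constant on $\Theta$, and the leading one is $w^j+o(1)$. By (4.15), for $j\le i\le3$,
$$E\,\mathrm{tr}[\tilde P_i(Y)\tilde P_j(Y)]/r=E\,\mathrm{tr}[P_i(Z)\tilde P_j(Y)]/r+o(1).$$
These normalized traces concentrate, by (F2), (4.12), (4.13) and the moment bounds. Hence
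$$\big(\mathrm{tr}[\tilde P_i(Y)\tilde P_j(Y)]/r\big)=\mathrm{diag}(1/\varepsilon,w,w^2,w^3)+o(1).$$

Finally, $q_0=\varepsilon P_0+2\theta P_1+\theta^2P_2$ and $q_1=P_1+2\theta P_2+\theta^2P_3$. Combining this with (4.16) and (4.19),
$$\nu\gamma(\Pi)=2w\Big\{\varepsilon+4\theta^2w+\theta^4w^2+\frac{2w}{1+w}(w+4\theta^2w^2+\theta^4w^3)\Big\}+o(1)=K+o(1). \tag{4.20}$$

**[8] Proof of Theorem 3.2.** Since $\Pi$ is supported on $\Theta_6$, (4.2) and (4.20) give the lower bound for every $\Gamma\ge6$. It remains to bound $M_\infty$ from above.

Estimators may be restricted to the closed convex hull of $\Theta$, which is compact. For a dominated model with a compact convex action space and a continuous convex loss, the minimax risk is the supremum of the Bayes risks (Le Cam, 1955). By (4.2), it is therefore enough to prove $\nu\gamma(\pi)\ge K+o(1)$ for every nearly least favorable sequence.

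Let $T_i=\mathrm{tr}S^i-E_\Sigma\mathrm{tr}S^i$ for $i=1,2$. These are statistics, because the expectations are constant on $\Theta$. By (4.16) and (4.18), there are fixed polynomials $f_1,f_2$ of degree at most three such that, under $\Pi$,
$$Y-\bar Z=\nu^{-1}\sum_iT_if_i(S)+o(r^{-1/2}).$$
Replace each $f_i$ by a smooth, compactly supported function $\phi_i$ that agrees with it on $[0,L_1]$. Put $U=\nu^{-1}\sum_iT_i\phi_i(S)$. By (4.12) and the moment bounds, we still have $Y-\bar Z=U+o(r^{-1/2})$ under $\Pi$.

Define $\Psi(\Sigma)=\nu E_\Sigma\big[2\,\mathrm{tr}\{U(Y-Z)\}-|U|^2\big]$. Every prior satisfies
$$\nu\gamma(\pi)=E_\pi\Psi+\nu E|Y-\bar Z-U|^2\ge E_\pi\Psi. \tag{4.21}$$
In particular, $E_\Pi\Psi=K+o(1)$. Since $E_\Sigma T_i=0$,
$$\Psi=2\sum_i\mathrm{Cov}_\Sigma\big(T_i,\mathrm{tr}[\phi_i(S)(Y-Z)]\big)-\nu^{-1}\sum_{i,k}E_\Sigma\big[T_iT_k\,\mathrm{tr}\{\phi_i(S)\phi_k(S)\}\big].$$

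For a function $\Phi(S)$, the Gaussian Poincaré inequality and (F1) give
$$\mathrm{Var}_\Sigma\Phi\le\frac4nE_\Sigma\mathrm{tr}[(\nabla\Phi)S(\nabla\Phi)\Sigma]\le\frac4n\lambda_1(\Sigma)^2E_\Sigma[\omega|\nabla\Phi|^2].$$
For $\Phi=T_i$ and $\Phi=\mathrm{tr}[\phi_i(S)(Y-Z)]$, we have $|\nabla\Phi|^2\le Cp(1+\omega^2)$. This uses $|\Sigma|^2=pa_2$, and the fact that a Lipschitz function acts on symmetric matrices as a Lipschitz map for the Frobenius norm. Hence $|\Psi(\Sigma)|\le C\lambda_1(\Sigma)^2$ on all of $\Theta$.

By (4.12), the set $\lambda_1(\Sigma)>2L$ contributes $o(1)$ to $E_\pi\Psi$. On its complement, $\phi_i$ can be replaced by $f_i$ with an exponentially small error. There the $T_i$ have bounded fourth moments, being Gaussian polynomials of bounded degree and variance. So (F2) shows that $\Psi$ is, uniformly on that set, a fixed polynomial in finitely many $a_j$ plus $o(1)$.

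By (4.13), $E_\pi\Psi=E_\Pi\Psi+o(1)=K+o(1)$. Together with (4.21), this completes the proof. □

## 5 Concluding Remarks

For normal data with a given trace and sphericity, no estimator reduces the worst-case risk of the oracle ridge rule by more than a fraction $C/r^2$. When $p/n$ and $\tau$ have positive finite limits, the best possible fraction is $\{K(w,\theta)+o(1)\}/r^2$. The Bayes rule of our prior achieves this gain on average by adding a cubic polynomial in $S$, whose coefficients are driven by the fluctuations of $\mathrm{tr}S$ and $\mathrm{tr}S^2$.

The comparison with all estimators is a worst-case one; only the comparison within the ridge class, Theorem 2.1, holds at each $\Sigma$. The upper bound in Theorem 3.2 comes from the minimax theorem, so it does not exhibit an estimator that attains the bound uniformly. We have not determined the second-order constant when $p/n$ tends to zero or infinity, the exact constant for adaptation to unknown $a$ and $\tau$, or whether the term in $\kappa-2$ in Theorem 3.4 is necessary.
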